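# Three Moments Suffice for Learning from Label Proportions with Conditionally I.I.D. Bags

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In learning from label proportions (LLP), a bag of $m$ instances is annotated only with its histogram over $q$ classes. The likelihood of this histogram is expensive to evaluate, so existing methods keep a part of it: the mean, a few moments, or the one-versus-rest counts. We determine how much each choice loses when the instances of a bag are conditionally i.i.d. and the labels are independent given the instances. For any two classifiers, the mean squared total variation distance between their histogram laws is at most $\mathrm{poly}(q)$ times the signal-to-noise ratio of the best *cubic* polynomial of the counts. The factor depends neither on $m$ nor on the classifiers. If the counts carry discrete Laplace noise of a fixed scale, cubic statistics need only $\mathrm{poly}(q)$ times as many bags as the likelihood ratio test. For exact counts, the corresponding inequality has an additive term that decays exponentially in the smallest count variance. Order three is minimal for $q\ge3$: with quadratic statistics, the worst-case factor grows linearly in $m$. With one-versus-rest counts taken separately, it grows as $m^2$ for $q\ge4$. We also obtain an estimator for finite, well-specified classes and a proper bag loss, both with guarantees free of $m$.

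## 1 INTRODUCTION

Many data sets report labels only in aggregate, because individual labels are confidential or costly. Learning from label proportions (LLP) seeks an instance-level classifier from such data. Each training example is a bag of $m$ instances, together with the number of its members in each of $q$ classes.

A probabilistic classifier assigns a Poisson multinomial law to this histogram. Evaluating the law by Fourier inversion involves about $m^{q-1}$ terms (Lin et al., 2023), so practical losses use only some of its features. Proportion matching uses the mean (Yu et al., 2014). Proportional value classification (PVC) uses the whole law of each class count and combines the classes by the one-versus-rest (OVR) strategy (Ma et al., 2026a). Moment matching uses joint moments up to a chosen order (Ma et al., 2026b).

These methods raise a common question: *which features of the histogram carry its information about the classifier?* A single bag suggests that all orders matter. Ma et al. (2026a) showed that the law of a class count determines the multiset of its $m$ instance probabilities, and $m-1$ moments cannot determine that multiset.

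We show that the answer changes once the bags are random. If the instances of a bag are conditionally i.i.d., the first three moments control the entire histogram law in mean squared total variation. The comparison is multiplicative, so it remains informative for arbitrarily close classifiers. The third moment is needed because it records the direction in which confusions circulate among classes. To leading order, this direction is invisible to the mean, the covariance, and every binary count.

The contributions, all for conditionally i.i.d. bags, are as follows:

- **Sufficiency.** Cubic statistics control the histogram law in total variation up to a factor $\mathrm{poly}(q)$. For privatized counts, they are within such a factor of the optimal test for every pair of classifiers (Theorem 1).
- **Necessity.** We find the exact worst-case dependence on $m$ for linear statistics, quadratic statistics, OVR counts, and arbitrary binary groupings of the classes (Theorem 2).
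- **Learning.** A three-moment estimator reaches mean squared total variation error $\mathrm{poly}(q)\log|\mathcal F|/n$ from $n$ bags when the finite class $\mathcal F$ contains the true posterior (Theorem 3). We also give a proper loss whose excess risk controls this error with no factor of $m$ (Proposition 1).

## 2 PRELIMINARY

**Learning from label proportions.** Let $\mathcal Y=\{1,\dots,q\}$ with $q\ge2$. A classifier $f$ is a measurable map from the feature space to probability vectors on $\mathcal Y$. The true class posterior is $\eta$. Given a bag $\mathbf B=[x_1,\dots,x_m]$, the labels $y_j\sim\eta(x_j)$ are independent. The learner sees $\mathbf B$ and the histogram $S=\sum_j\mathbf e_{y_j}$. The training set consists of $n$ independent bags.

**Conditionally i.i.d. bags.** We assume that $x_1,\dots,x_m$ are i.i.d. given a latent variable of the bag. Neither the latent variable nor any of these distributions is known to the learner. This covers random bags. It also covers cluster bags whose members are drawn independently given the cluster proportions.

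**Exact and privatized counts.** With *exact counts*, the learner observes $S$. With *privatized counts*, the learner observes $S+\xi$, where the $\xi_k$ are independent and $\Pr(\xi_k=z)\propto e^{-\varepsilon|z|}$ on $\mathbb Z$. This is the geometric mechanism (Ghosh et al., 2012), and $\varepsilon>0$ is fixed. Counts are exact unless stated otherwise. We write $P_f$ for the law of the observed counts given $\mathbf B$ when the labels follow $f$.

**Notation.** For a vector $v$ and $A\subseteq\mathcal Y$, let $v(A)=\sum_{a\in A}v_a$. We write $P\phi$ for the expectation of $\phi$ under $P$. The letters $c,C$ denote positive universal constants. The relation $a\lesssim b$ means $a\le q^Cb$. For privatized counts, it may also hide a factor depending only on $\varepsilon$. **No hidden factor depends on $m$, the classifiers, or the bag distribution.**

## 3 METHODOLOGY

We first define the information carried by a family of bag statistics. We then relate moments to the histogram law, state the main theorems, and derive a computable loss.

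### 3.1 Polynomial Statistics of a Bag

Fix two classifiers $f,f'$ and a bag. Put $P=P_f$, $P'=P_{f'}$ and $\mathrm{TV}=\frac12\|P-P'\|_1$.

**Definition 1** (Information of order $k$)**.** With the convention $0/0=0$, let
$$
\Delta_k=\sup_{\deg T\le k}\frac{(P'T-PT)^2}{PT^2+P'T^2},\qquad
\Delta=\sum_s\frac{(P'(s)-P(s))^2}{P(s)+P'(s)}. \tag{1}
$$
The supremum is over polynomials $T$ of the observed counts, whose coefficients may depend on the bag. Let $\Delta^A$ denote $\Delta$ computed for the two laws of $S(A)$, and set
$$
\Delta_{\rm OVR}=\max_{a\in\mathcal Y}\Delta^{\{a\}},\qquad \Delta_{\rm bin}=\max_{A\subseteq\mathcal Y}\Delta^A .
$$

The quantity $\Delta$ is the triangular discrimination. It equals the supremum in Eq. (1) over all functions $T$. Thus $\Delta_1\le\Delta_2\le\dots\le\Delta\le2$. Also $2\,\mathrm{TV}^2\le\Delta$ and $H^2\le\Delta\le2H^2$, where $H^2=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$.

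Expectations of these quantities are over the bag. By the standard Hellinger bounds for testing, the best test between $f$ and $f'$ needs $\Theta(1/\mathbb E\Delta)$ bags (Le Cam, 1986). A polynomial statistic of degree $k$ succeeds with $O(1/\mathbb E\Delta_k)$ bags, as in Appendix B.5. The quantity $\Delta_{\rm OVR}$ examines the binary subproblems one at a time, as the PVC risk does.

### 3.2 Bridging Low-Order Moments and the Histogram Law

**Example 1.** Take three equally likely instance types, indexed modulo 3. An instance of type $a$ has label $a$ with probability $1-1/m$. Otherwise its label is $a+1$ under $f$ and $a-1$ under $f'$. Consider a bag with equally many instances of each type. Every class count has the same law under both classifiers, and the means and covariances agree. The third joint cumulants differ by a constant, because the errors circulate in opposite directions.

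We show that no analogous obstruction occurs at a higher order. Let $\kappa(A_1,\dots,A_k)$ and $\kappa'(A_1,\dots,A_k)$ be the joint cumulants of $S(A_1),\dots,S(A_k)$ under $f$ and $f'$. Put
$$
d_j=f'(x_j)-f(x_j),\qquad s_A^2=1+\operatorname{Var}_fS(A)+\operatorname{Var}_{f'}S(A),
$$
and define
$$
\Psi=\max_{1\le k\le3}\ \max_{A_1,\dots,A_k}\frac{|(\kappa'-\kappa)(A_1,\dots,A_k)|}{s_{A_1}\cdots s_{A_k}},\qquad
D=\max_A\frac{\big(\sum_jd_j(A)^2\big)^{1/2}}{s_A},\qquad
\Gamma=\min\{1,\Psi+D\}. \tag{2}
$$
Finally, let $v_*=\min_{\emptyset\ne A\subsetneq\mathcal Y}\operatorname{Var}_fS(A)$. All these quantities refer to the exact counts of a given bag.

**Lemma 1.** *For every bag and every pair of classifiers:*

*(a) with exact counts, $\mathrm{TV}^2\lesssim\Gamma^2$;*

*(b) with exact counts, $\Delta\lesssim\Gamma^2+\exp(-v_*/(64q^4))$;*

*(c) with privatized counts, $\Delta\lesssim\Gamma^2$.*

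*If $q=2$, the same holds with $\Psi$ restricted to $k\le2$.*

The proof is in Appendix B.1. Lemma 1 bounds the effect of all higher moments by the single term $D$. In a fixed bag, the differences $d_j(A)$ may cancel in the mean shift $Z_A=\sum_jd_j(A)$. The next lemma shows that random bags cannot sustain this cancellation.

**Lemma 2.** *Let the instances of the bag be i.i.d., and put $\ell_A=Z_A^2/(s_A^2+Z_A^2)$. Then*
$$
\mathbb E\min\{1,D^2\}\lesssim\max_A\mathbb E\ell_A,
\qquad\text{and}\qquad
\mathbb E\,d_{1a}^2\le99\,\mathbb E\ell_{\{a\}}\quad\text{for every }a\in\mathcal Y. \tag{3}
$$

**Lemma 3.** *For exact or privatized counts, $\min\{1,\Psi^2\}\lesssim\Delta_3$. If $\Psi$ is restricted to $k\le2$, the same holds with $\Delta_2$.*

The proofs are in Appendices B.2 and B.3.

### 3.3 Theoretical Analysis

**Sufficiency of three moments.**

**Theorem 1.** *Let the bags be conditionally i.i.d. For every $m$, every $q$, and every pair of classifiers,*
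$$
\begin{aligned}
\mathbb E\,\mathrm{TV}^2&\lesssim\mathbb E\Delta_3 &&\text{for exact counts},\\
\mathbb E\Delta&\lesssim\mathbb E\Delta_3+\mathbb E\exp\big(-v_*/(64q^4)\big)&&\text{for exact counts},\\
\mathbb E\Delta&\lesssim\mathbb E\Delta_3&&\text{for privatized counts}.
\end{aligned} \tag{4}
$$
*If $q=2$, then $\Delta_3$ can be replaced by $\Delta_2$.*

*Proof.* We have $\ell_A\le\min\{1,\Psi^2\}$. Apply Lemma 2 conditionally on the latent variable and then average. This gives
$$
\mathbb E\Gamma^2\lesssim\mathbb E\min\{1,\Psi^2\}. \tag{5}
$$
Lemmas 1 and 3 complete the proof. □

Theorem 1 holds separately for each pair of classifiers, with no lower bound on their probabilities. Both of its qualifications are needed.

First, the bags cannot be arbitrary. Fix a bag of $m\ge2$ distinct instances with distinct binary probabilities $p_j\in(0,1)$. Let the $p_j'$ be the roots of $\prod_j(t-p_j)+\alpha$ for a small $\alpha\neq0$. The first $m-1$ elementary symmetric functions agree, and so do the first $m-1$ factorial moments of the count. Hence $\Delta_{m-1}=0<\mathrm{TV}$.

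Second, the additive term in Eq. (4) cannot be deleted for any fixed degree $k$. Take $q=2$ and two equally likely types with positive-class probabilities $1-1/m$ and $0$. Let $f'$ raise the second probability to $\alpha$. A count exceeding the number of first-type instances is impossible under $f$, so $\mathbb E\Delta\ge cm\alpha$ for small $\alpha$. On bags with at least $k$ first-type instances, $\Delta_k=O(\alpha^2)$ as $\alpha\to0$. The other bags have probability at most $km^k2^{-m}$ and satisfy $\Delta\le2m\alpha$. Thus $\mathbb E\Delta/\mathbb E\Delta_k$ is unbounded.

**The price of using less.** For a bag statistic $\mathsf D$ from Definition 1, define its *price* as
$$
\sup\ \frac{\mathbb E\,\mathrm{TV}^2}{\mathbb E\,\mathsf D}.
$$
The supremum is over all pairs of classifiers and all conditionally i.i.d. bag distributions, with exact counts.

**Theorem 2.** *Each price lies between $c$ and $q^C$ times the corresponding entry of Table 1. The lower bounds hold already for i.i.d. bags.*

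Table 1: Dependence of the price on the bag size.

| Statistic | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|
| Linear, $\Delta_1$ | $m$ | $m$ | $m$ |
| Quadratic, $\Delta_2$ | $1$ | $m$ | $m$ |
| OVR counts, $\Delta_{\rm OVR}$ | $1$ | $m$ | $m^2$ |
| All binary groupings, $\Delta_{\rm bin}$ | $1$ | $m$ | $m$ |
| Cubic, $\Delta_3$ | $1$ | $1$ | $1$ |

The proof is in Appendix B.4. For $q\ge4$, it constructs a classifier whose excess cross-entropy PVC risk is $O(m^{-2})$, although its histogram law is wrong by a constant in total variation on every bag. A test based on one class count needs $\Omega(m^2)$ bags to detect this error. A test based on low-order joint moments needs $O(1)$ bags. Regrouping the classes into other binary problems still leaves a worst-case factor $m$.

**Estimation error bound.** For each bag, let $T_{f,f'}$ be the projection of $(P'-P)/(P+P')$ onto the polynomials of degree at most three in $L^2(P+P')$. We choose its coefficients by the pseudoinverse, so that $T_{f',f}=-T_{f,f'}$. Define
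$$
U_{f,f'}=T_{f,f'}(\text{observed counts})-\tfrac12(P+P')T_{f,f'}.
$$
Let $b$ be the smallest odd integer with $b\ge8\log(|\mathcal F|/\delta)$. Form $b$ disjoint blocks of $\lfloor n/b\rfloor$ bags, and let $\mathrm{MoM}(f,f')$ be the median of the block averages of $U_{f,f'}$. The estimator is
$$
\hat f\in\arg\min_{f\in\mathcal F}\ \max_{f'\in\mathcal F}\ \mathrm{MoM}(f,f'). \tag{6}
$$

**Theorem 3.** *Let the bags be conditionally i.i.d., let $\mathcal F$ be finite with $\eta\in\mathcal F$, and let $0<\delta\le1/2$ and $n\ge b$. With exact counts and probability at least $1-\delta$,*
$$
\mathbb E\,\mathrm{TV}^2(P_{\hat f},P_\eta)\lesssim\frac{\log(|\mathcal F|/\delta)}n,
\qquad
\mathbb E\|\hat f(x)-\eta(x)\|_2^2\le\frac{Cq\log(|\mathcal F|/\delta)}n. \tag{7}
$$
*With privatized counts, the first bound holds for $\mathbb E\Delta(P_{\hat f},P_\eta)$.*

The proof is in Appendix B.5. Up to the hidden factor, the bag-level bounds match the standard guarantees for maximizing the full likelihood over a finite class.

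### 3.4 An Efficient Computational Solution

Cumulants add over the instances of a bag. The polynomial $T_{f,f'}$ therefore takes $O(mq^6+q^9)$ arithmetic operations: compute the model moments up to order six and solve one linear system.

Gradient-based training calls for a loss of a single classifier. Let $\psi(s)$ be the vector of monomials of degree at most two in $s\in\mathbb R^q$, including the constant. Put
$$
\mathbf M(s)=\mathbb E_{g\sim N(0,I)}\big[\psi(s+g)\psi(s+g)^\top\big],\qquad
\mathbf M_f=\mathbb E_{S\sim P_f}\mathbf M(S)\succ0,
$$
and define
$$
\mathcal L(f;\mathbf B,S)=\operatorname{Tr}\big(\mathbf M_f^{-1}\mathbf M(S)\big)+\log\det\mathbf M_f. \tag{8}
$$
This is a log-determinant score in the manner of Dawid & Sebastiani (1999), applied to quadratic features. Its moment matrix contains orders up to four.

**Proposition 1.** *The loss in Eq. (8) can be evaluated in $O(mq^4+q^6)$ arithmetic operations. Its risk $R(f)$ is minimized at $\eta$. For conditionally i.i.d. bags with exact counts,*
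$$
\mathbb E\,\mathrm{TV}^2(P_f,P_\eta)\lesssim R(f)-R(\eta).
$$

The proof is in Appendix B.6. For $q\ge4$, the analogous inequality for the cross-entropy PVC risk requires a factor of order $m^2$.

## 4 CONCLUSION

For conditionally i.i.d. bags, three moments control the law of the label histogram in mean squared total variation, uniformly in the bag size. With at least three classes, neither two moments nor separate binary counts have this property. The exponent of $q$ in our bounds has not been optimized, and we report no experiments. A finite-sample analysis of empirical minimization of Eq. (8) remains open.

# A RELATED WORK

Shukla et al. (2023) trained binary classifiers through the count likelihood. Ma et al. (2026a) extended this approach by OVR and bounded the excess PVC risk by $\widetilde O(q\sqrt{dm^3/n})$ for pseudo-dimension $d$. Ma et al. (2026b) showed that the minimizer sets of moment matching are nested as the order grows, and observed that a few orders work well in practice. Theorems 1 and 2 give a quantitative comparison of these features with the full histogram law.

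For random bags, Li et al. (2024), Busa-Fekete et al. (2025) and Applebaum et al. (2025) obtained rates for instance-level risk, including fast rates under realizability. The second bound in Eq. (7) is of that known type. The first is a finer requirement: the examples in Appendix B.4 have squared instance-level error $O(m^{-2})$ and constant total variation error.

Known covering results for sums of independent indicators use a number of moments that grows with the desired additive accuracy (Daskalakis & Papadimitriou, 2015; Diakonikolas et al., 2016). Theorem 1 obtains a multiplicative comparison at a fixed order by averaging over the bag. The full likelihood is a normalized permanent and admits randomized approximation (Jerrum et al., 2004; Chen et al., 2026). Those algorithms do not address which statistics are informative.

Several tools below are established. Generating-function expansions with bounds on finite differences appear in Roos (1999), and extracting fair coins is a classical smoothing device. The leave-one-out trace argument follows Mourtada & Rosasco (2022). Eq. (6) is a minimax median-of-means estimator in the style of Lecué & Lerasle (2020). The main new step is the pairing of reversed tree paths in Lemma 4.

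# B PROOF

We use the following facts throughout. For independent labels with probability vectors $p_j$, let $w_{ab}=\sum_jp_{ja}p_{jb}$. The covariance matrix of $S$ is the Laplacian with these weights, so
$$
\operatorname{Var}S(A)=\sum_{a\in A,\,b\notin A}w_{ab}.
$$
An edge leaving $A\cap A'$ leaves $A$ or $A'$. Hence
$$
s_{A\cap A'}^2\le s_A^2+s_{A'}^2-1\le s_A^2s_{A'}^2. \tag{9}
$$

Take a maximum-weight spanning tree of the complete graph on $\mathcal Y$. For a directed tree edge $e=(e^-,e^+)$, let $A_e$ be the component containing $e^+$ after $e$ is deleted. Put $\mathbf b_e=\mathbf e_{e^+}-\mathbf e_{e^-}$. No edge across this cut is heavier than $e$. Therefore, for every vector $v$ with zero sum,
$$
\sum_{a\in A_e,\,b\notin A_e}w_{ab}\le q^2w_e,\qquad v=\sum_ev(A_e)\,\mathbf b_e. \tag{10}
$$
The last sum uses each tree edge once, in either orientation. Eq. (10) holds for any nonnegative weights.

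## B.1 Proof of Lemma 1

We begin with a bound on derivatives. Fix probability vectors $p_j$ and zero-sum vectors $d_j$. A dot denotes differentiation along $p_j+td_j$ at $t=0$. Put $\sigma_A^2=1+\operatorname{Var}S(A)$ and
$$
\Gamma_0=\max_{k\le3}\max_{A_1,\dots,A_k}\frac{|\dot\kappa(A_1,\dots,A_k)|}{\prod_i\sigma_{A_i}}
+\max_A\frac{\big(\sum_jd_j(A)^2\big)^{1/2}}{\sigma_A}.
$$
Let $\mathcal U$ be the set of zero-sum $u\in\mathbb Z^q$ with $\|u\|_1\le10$. Define $\|\phi\|_{\mathcal U}^2=\max_{u\in\mathcal U}\mathbb E\phi(S+u)^2$.

**Lemma 4.** *Let $P$ be the law of $S$. Every $\phi:\mathbb Z^q\to\mathbb R$ satisfies $|\dot P\phi|\lesssim\Gamma_0\|\phi\|_{\mathcal U}$. For $q=2$, only $k\le2$ is needed in $\Gamma_0$.*

*Proof.* Identify finitely supported signed measures on $\mathbb Z^q$ with Laurent polynomials in $z_1,\dots,z_q$. Write $\langle F,\phi\rangle$ for the integral of $\phi$ against $F$. Put
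$$
g_j=\sum_ap_{ja}z_a,\qquad G=\prod_jg_j,\qquad G_j=\prod_{l\ne j}g_l .
$$
Let $a_j$ be a most likely class under $p_j$. Then $z_{a_j}G_j\le qG$ coefficientwise. Use the tree of Eq. (10), and write $\zeta_e=z_{e^+}/z_{e^-}$ and $\sigma_e=\sigma_{A_e}$.

**Step 1: finite differences.** Let $F$ be $G$ or one of the $z_{a_j}G_j$. Let $e_1,\dots,e_k$ be directed tree edges with $k\le3$, allowing repetitions. Let $u\in\mathbb Z^q$ have zero sum and $\|u\|_1\le4$. We claim that
$$
\Big|\Big\langle z^u\prod_{i=1}^k(\zeta_{e_i}-1)F,\ \phi\Big\rangle\Big|\lesssim\frac{\|\phi\|_{\mathcal U}}{\prod_i\sigma_{e_i}}. \tag{11}
$$

We have $g_l=\sum_{a,b}p_{la}p_{lb}(z_a+z_b)/2$. Thus a label can be generated by drawing two independent classes and choosing between them with a fair coin. Let $\omega$ be the collection of drawn pairs, so that $F=\mathbb E_\omega F_\omega$. Let $n_e$ count the pairs equal to the endpoints of $e$. Then $F_\omega$ contains $n_e$ factors $\beta_e=(z_{e^+}+z_{e^-})/2$. The variable $n_e$ is a sum of independent Bernoulli variables with mean at least $2w_e-1/2$. The Chernoff bound gives
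$$
\mathbb E(1+n_e)^{-3}\le C(1+w_e)^{-3}. \tag{12}
$$

Fix $\omega$ and put $\gamma_e=(z_{e^+}-z_{e^-})/2$. Whenever $n_{e_i}\ge3$, write
$$
\zeta_{e_i}-1=(\zeta_{e_i}+1)\,\gamma_{e_i}/\beta_{e_i}.
$$
Leave the other factors unchanged. Expanding $z^u\prod_i(\zeta_{e_i}\pm1)$ gives at most eight signed monomials. Their exponents $u_I=u+\sum_{i\in I}\mathbf b_{e_i}$ lie in $\mathcal U$.

The remaining factor is $F_\omega$ with some number $k_e\le3$ of its factors $\beta_e$ replaced by $\pm\gamma_e$. Such a replacement weights the law by a product of $k_e$ coin signs. By symmetry, we may instead weight it by the average of all $\binom{n_e}{k_e}$ such products. This average has second moment $\binom{n_e}{k_e}^{-1}$, and different edges use independent coins. By Cauchy–Schwarz,
$$
\Big|\Big\langle z^u\prod_i(\zeta_{e_i}-1)F_\omega,\phi\Big\rangle\Big|
\le C\prod_i(1+n_{e_i})^{-1/2}\sum_I\langle z^{u_I}F_\omega,\phi^2\rangle^{1/2}.
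$$
Average over $\omega$, using Cauchy–Schwarz, Hölder's inequality and Eq. (12). Since $\langle z^{u_I}F,\phi^2\rangle\le q\|\phi\|_{\mathcal U}^2$ and $\sigma_e^2\le q^2(1+w_e)$, Eq. (11) follows.

**Step 2: main term and remainder.** Put $\rho_j=p_j-\mathbf e_{a_j}$. The number $|\rho_j(A)|$ is the probability of the side of the cut that does not contain $a_j$. The other side has probability at least $1/q$. Hence
$$
\sum_j\rho_j(A)^2\le q\operatorname{Var}S(A),\qquad
\sum_j|d_j(A)\rho_j(A')|\le\sqrt q\,\Gamma_0\,\sigma_A\sigma_{A'}. \tag{13}
$$
Define
$$
\Lambda_{ab}=\sum_{j:\,a_j=a}d_{jb},\qquad L=\sum_{a\ne b}\Lambda_{ab}(z_b/z_a-1).
$$
The identity $z_{a_j}G_j=G-(g_j/z_{a_j}-1)z_{a_j}G_j$ gives
$$
\dot G=\sum_j(d_j\cdot z)G_j
=LG-\sum_j\frac{(d_j\cdot z)(\rho_j\cdot z)}{z_{a_j}^2}\,z_{a_j}G_j. \tag{14}
$$
By Eq. (10), the $j$th term of the last sum equals
$$
\sum_{e,e'}d_j(A_e)\rho_j(A_{e'})\,\frac{z_{e^-}z_{e'^-}}{z_{a_j}^2}(\zeta_e-1)(\zeta_{e'}-1)\,z_{a_j}G_j .
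$$
By Eqs. (11) and (13), these terms contribute $\lesssim\Gamma_0\|\phi\|_{\mathcal U}$ in total. It remains to bound $\langle LG,\phi\rangle$.

**Step 3: cumulants control the coefficients.** For $k\le3$, define
$$
\tau(e_1,\dots,e_k)=\sum_{a,b}\Lambda_{ab}\prod_{i=1}^k\big(\mathbb 1_{A_{e_i}}(b)-\mathbb 1_{A_{e_i}}(a)\big).
$$
We claim that
$$
|\tau(e_1,\dots,e_k)|\lesssim\Gamma_0\prod_i\sigma_{e_i}. \tag{15}
$$

Let $h_{ji}=\mathbb 1_{A_{e_i}}(y_j)-\mathbb 1_{A_{e_i}}(a_j)$. Up to a constant, instance $j$ contributes the joint cumulant of $h_{j1},\dots,h_{jk}$ to $\kappa(A_{e_1},\dots,A_{e_k})$. Expand this cumulant in moments. The derivatives of the terms $\mathbb E\prod_ih_{ji}$ sum over $j$ to $\tau$. Every other term is a product of at least two moments over disjoint index sets.

Root the tree at $a_j$. Each $h_{ji}$ is a constant sign times the indicator of a subtree, and these subtrees are nested or disjoint. Thus $\prod_{i\in I}h_{ji}$ is either zero or $\pm h_{ji}$ for some $i\in I$. In the latter case, its expectation is $\pm\rho_j(A_{e_i})$ and the derivative of its expectation is $\pm d_j(A_{e_i})$. The product rule gives
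$$
|\dot\kappa(A_{e_1},\dots,A_{e_k})-\tau(e_1,\dots,e_k)|\le C\sum_{i\ne i'}\sum_j|d_j(A_{e_i})\rho_j(A_{e_{i'}})| .
$$
Eq. (15) follows from Eq. (13) and $\sigma_e\ge1$.

**Step 4: pairing reversed paths.** For a directed tree path $\pi=(e_1,\dots,e_r)$, define
$$
Q_\pi=\begin{cases}\zeta_{e_1}-1,&r=1,\\[2pt](\zeta_{e_1}-1)\,\zeta_{e_2}\cdots\zeta_{e_{r-1}}\,(\zeta_{e_r}-1),&r\ge2.\end{cases}
$$
Write $z_b/z_a=\prod_e(1+(\zeta_e-1))$ along the path from $a$ to $b$. Expand the product and group its terms by the first and last chosen edge. This shows that $z_b/z_a-1$ is the sum of $Q_\pi$ over all nonempty subpaths. Hence
$$
L=\sum_\pi\alpha_\pi Q_\pi,
$$
where $\alpha_\pi$ is the sum of $\Lambda_{ab}$ over the pairs whose directed path contains $\pi$. There are at most $q^2$ paths. Pair $\pi$ with its reversal $\bar\pi$:
$$
\alpha_\pi Q_\pi+\alpha_{\bar\pi}Q_{\bar\pi}
=\tfrac12(\alpha_\pi+\alpha_{\bar\pi})(Q_\pi+Q_{\bar\pi})+\tfrac12(\alpha_\pi-\alpha_{\bar\pi})(Q_\pi-Q_{\bar\pi}). \tag{16}
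$$

If $\pi=(e)$, then
$$
\alpha_\pi+\alpha_{\bar\pi}=\tau(e,e),\qquad Q_\pi+Q_{\bar\pi}=\zeta_e^{-1}(\zeta_e-1)^2,
$$
$$
\alpha_\pi-\alpha_{\bar\pi}=\tau(e),\qquad Q_\pi-Q_{\bar\pi}=(1+\zeta_e^{-1})(\zeta_e-1).
$$

Now let $r\ge2$. A tree path crossing both $e_1$ and $e_r$ contains $\pi$ or $\bar\pi$. Therefore
$$
\alpha_\pi+\alpha_{\bar\pi}=\tau(e_1,e_r),\qquad
\alpha_\pi-\alpha_{\bar\pi}=\tau(e_1,e_i,e_r)\quad\text{for every }1\le i\le r. \tag{17}
$$
Moreover,
$$
Q_\pi\pm Q_{\bar\pi}=(\zeta_{e_1}-1)(\zeta_{e_r}-1)\big[\zeta_{e_2}\cdots\zeta_{e_{r-1}}\pm(\zeta_{e_1}\cdots\zeta_{e_r})^{-1}\big].
$$
With the minus sign, the bracket telescopes to
$$
\sum_{i=2}^{r-1}\zeta_{e_2}\cdots\zeta_{e_{i-1}}(\zeta_{e_i}-1)+\sum_{i=1}^r(\zeta_{e_1}\cdots\zeta_{e_i})^{-1}(\zeta_{e_i}-1).
$$
For a term with index $i$, use Eq. (17) with the same $i$.

A product of consecutive $\zeta$'s is a single ratio $z_b/z_a$. In all cases, Eq. (16) is therefore a sum of $O(q)$ terms of the form
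$$
\tfrac12\,\tau(e'_1,\dots,e'_k)\,z^u\prod_{i=1}^k(\zeta_{e'_i}-1),\qquad k\le3,\quad\|u\|_1\le2 .
$$
The factors $\prod_i\sigma_{e'_i}$ in Eqs. (11) and (15) cancel. Thus $|\langle LG,\phi\rangle|\lesssim\Gamma_0\|\phi\|_{\mathcal U}$. If $q=2$, only $r=1$ occurs, and only $k\le2$ was used. □

*Proof of Lemma 1.* The claims are immediate if $\Psi+D>1/2$, so assume otherwise. Interpolate by $p_j(t)=f(x_j)+td_j$ for $t\in[0,1]$. The variance of $S(A)$ is concave in $t$, and its two endpoint values differ by at most $s_A^2/2$. Hence
$$
\sigma_A(t)^2\ge s_A^2/4. \tag{18}
$$

The second derivative of a cumulant of order at most three is bounded by a constant times a sum of terms
$$
\sum_j\Big|d_j\Big(\bigcap_{i\in I}A_i\Big)\,d_j\Big(\bigcap_{i\in I'}A_i\Big)\Big|,
$$
with $I,I'$ disjoint and nonempty. By Eq. (9), $|\ddot\kappa|\le CD^2\prod_is_{A_i}$. It follows that $|\dot\kappa(t)|\le(\Psi+CD^2)\prod_is_{A_i}$. Together with Eq. (18), this gives $\Gamma_0(t)\le C\Gamma$ for all $t$.

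**Part (a).** Integrate Lemma 4 over $t$, and take the supremum over $|\phi|\le1$.

**Parts (b) and (c).** Let $P_t$ be the law of the observed counts along the interpolation. Suppose that, for some $K\ge1$ and $\vartheta\ge0$,
$$
P_t\,\chi(\cdot+u)\le K(P_t\chi+\vartheta)\qquad\text{for all }t,\ u\in\mathcal U,\ 0\le\chi\le1. \tag{19}
$$
Apply Lemma 4 to $s\mapsto\mathbb E_\xi\phi(s+\xi)$, with $\xi=0$ for exact counts. By Jensen's inequality, every $|\phi|\le1$ satisfies
$$
\Big|\frac d{dt}P_t\phi\Big|\le J\sqrt{P_t\phi^2+\vartheta},\qquad J\lesssim\sqrt K\,\Gamma. \tag{20}
$$
Take $\phi=(P_1-P_0)/(P_1+P_0)$. Then $P_1\phi-P_0\phi=\Delta$ and $P_0\phi^2\le\Delta$. Applying Eq. (20) to $\phi^2$ and using $\phi^4\le\phi^2$ gives
$$
\sqrt{P_t\phi^2+\vartheta}\le\sqrt{\Delta+\vartheta}+J/2 .
$$
Applying Eq. (20) to $\phi$ then gives $\Delta\le J\sqrt{\Delta+\vartheta}+J^2/2$. Hence $\Delta\le2J^2+\vartheta$.

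For privatized counts, Eq. (19) holds with $K=e^{10\varepsilon}$ and $\vartheta=0$. This proves (c).

For (b), we may assume $v_*\ge C_0q^4$ with a large constant $C_0$, since otherwise the claim is trivial. By Eqs. (10) and (18), the tree at time $t$ has $w_e\ge v_*/(8q^2)\ge100q$ on every edge. Use the pairs from Step 1, and condition on them and on the coins of the non-tree pairs. Then
$$
S=\text{constant}+\sum_eX_e\mathbf b_e,\qquad X_e\sim\operatorname{Bin}(n_e,1/2)\ \text{independently}.
$$
By the Chernoff and Hoeffding bounds, all edges satisfy $n_e\ge w_e$ and $|X_e-n_e/2|\le n_e/(4q)$, except with probability at most $\vartheta=3q\exp(-v_*/(64q^4))$.

Adding $u\in\mathcal U$ shifts each $X_e$ by $u(A_e)$, which has absolute value at most five. On the good event, each unit shift changes the binomial probability by a factor at most $1+C/q$. The total ratio is at most $(1+C/q)^{5q}$, which is bounded by a constant. This proves Eq. (19), and hence (b). □

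## B.2 Proof of Lemma 2

Put $\lambda_A=m\,\mathbb Ed_1(A)^2/\mathbb Es_A^2$.

**Lower bound on $\mathbb E\ell_A$.** Write $Z=Z_A$ and $s_A^2=1+\sum_jv_j$, where $v_j\in[0,1/2]$ depends only on $x_j$. Since the instances are i.i.d.,
$$
\nu:=\mathbb EZ^2=m\,\mathbb Ed_1(A)^2+m(m-1)\big(\mathbb Ed_1(A)\big)^2\ge m\,\mathbb Ed_1(A)^2 .
$$
The same formula shows that $\mathbb E(Z-d_j(A))^2\le\nu$. The centered summands of $Z$ are bounded by two, so
$$
\mathbb EZ^4\le8(\mathbb EZ)^4+8\,\mathbb E(Z-\mathbb EZ)^4\le32(\nu^2+\nu).
$$
Since $v_j$ is independent of $Z-d_j(A)$,
$$
\mathbb EZ^2s_A^2\le\nu+2\sum_j\big(\mathbb Ev_jd_j(A)^2+\nu\,\mathbb Ev_j\big)\le2\nu\,\mathbb Es_A^2 .
$$
Cauchy–Schwarz now gives
$$
\mathbb E\ell_A\ge\frac{\nu^2}{\mathbb EZ^2s_A^2+\mathbb EZ^4}\ge\frac{\nu}{34\,\mathbb Es_A^2+32\nu}\ge\frac{\min\{1,\lambda_A\}}{66}. \tag{21}
$$
As $\mathbb Es_A^2\le1+m/2\le3m/2$, this proves the second inequality in Eq. (3).

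**Upper bound on $\mathbb ED^2$.** Let $C_j$ be the sum of the covariance matrices of $\mathbf e_{y_j}$ under $f$ and $f'$. Then $0\preceq C_j\preceq I$. Put
$$
V=I+\sum_jC_j,\qquad V_j=V-C_j\succeq V/2,\qquad\bar V=\mathbb EV .
$$
Since $\mathbb 1_A^\top V\mathbb 1_A\le qs_A^2$, Cauchy–Schwarz gives $D^2\le q\sum_jd_j^\top V_j^{-1}d_j$. By independence and exchangeability,
$$
\operatorname{Tr}\big(\mathbb E[V_1^{-1}]\bar V\big)
=\mathbb E\operatorname{Tr}V_1^{-1}+m\,\mathbb E\operatorname{Tr}(V_1^{-1}C_1)
\le q+2\,\mathbb E\operatorname{Tr}\Big(V^{-1}\sum_jC_j\Big)\le3q .
$$
Thus $\mathbb EV_1^{-1}\preceq3q\bar V^{-1}$. Since $d_1$ is independent of $V_1$,
$$
\mathbb ED^2\le3q^2m\,\mathbb E\,d_1^\top\bar V^{-1}d_1 .
$$

The matrix $\bar V-I$ is a Laplacian with deterministic weights $\bar w$. For the edges of its maximum spanning tree, Eq. (10) gives
$$
\mathbf b_e^\top\bar V^{-1}\mathbf b_e\le\frac2{1+2\bar w_e}\le\frac{2q^2}{\mathbb Es_{A_e}^2}.
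$$
Expanding $d_1$ in this tree yields $\mathbb ED^2\lesssim\max_A\lambda_A$. Finally, $\mathbb E\min\{1,D^2\}\le\min\{1,\mathbb ED^2\}$, and Eq. (21) completes the proof. □

## B.3 Proof of Lemma 3

We may assume $\Delta_3\le1/2$. Let
$$
W_A=\frac{S(A)+\xi(A)-\mathbb E_fS(A)}{s_A},\qquad\mu_A=P'W_A,
$$
with $\xi=0$ for exact counts. Both variances of $W_A$ are $\lesssim1$. Using $T=W_A$ in Eq. (1) gives
$$
\mu_A^2\le\Delta_3\big(\operatorname{Var}_fW_A+\operatorname{Var}_{f'}W_A+\mu_A^2\big),
$$
so $|\mu_A|\lesssim1$.

A sum of independent Bernoulli variables with variance $v$ has sixth central moment at most $C(1+v)^3$. Hence $W_A$ has sixth moment $\lesssim1$ under both classifiers. Now use $T=W_{A_1}\cdots W_{A_k}$ with $k\le3$ in Eq. (1). The two expectations of $T$ are $\lesssim1$ in absolute value and differ by $\lesssim\sqrt{\Delta_3}$.

Cumulants are fixed polynomials in these moments, and independent noise adds the same amount to both cumulants. Therefore $\Psi\lesssim\sqrt{\Delta_3}$. The argument for $k\le2$ is identical. □

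## B.4 Proof of Theorem 2

**Upper bounds.** By conditioning on the latent variable, we may assume that the instances are i.i.d. The entries equal to $1$ follow from Theorem 1 and from $\Delta_{\rm OVR}=\Delta_{\rm bin}=\Delta$ for $q=2$.

Along the interpolation of Appendix B.1,
$$
|\dot\kappa(A_1,\dots,A_k)|\le C\sum_{I\ne\emptyset}\sum_j\Big|d_j\Big(\bigcap_{i\in I}A_i\Big)\Big|.
$$
By Cauchy–Schwarz and Eq. (9), $\Psi\le C\sqrt m\,D$. Lemmas 1 and 2 give $\mathbb E\,\mathrm{TV}^2\lesssim m\max_A\mathbb E\ell_A$. The statistic $S(A)-\mathbb E_fS(A)$ shows that
$$
\ell_A\le\min\{\Delta_1,\Delta^A\}. \tag{22}
$$
This proves all entries equal to $m$, since $\Delta_1\le\Delta_2$, and $\Delta_{\rm OVR}=\Delta_{\rm bin}$ for $q=3$.

Coupling the labels gives $\mathrm{TV}\le\sum_{j,a}|d_{ja}|$. By Eqs. (3) and (22),
$$
\mathbb E\,\mathrm{TV}^2\le m^2q^2\max_a\mathbb Ed_{1a}^2\le99\,m^2q^2\,\mathbb E\Delta_{\rm OVR}.
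$$

**Lower bounds.** Two different constant deterministic classifiers have $\mathrm{TV}=1$, so every price is at least $1/2$. It remains to treat large $m$. In the examples below, the instance types are i.i.d. and uniform, and $N_a$ is the number of instances of type $a$. Unused classes have probability zero.

*Linear statistics.* Take two types. Under $f$, the label equals the type. Under $f'$, it is flipped with probability $1/m$. Exactly one flip occurs with probability at least $1/e$, so $\mathrm{TV}\ge1/e$. The count $S_1$ has mean shift $(N_2-N_1)/m$, and its variance under $f'$ is $1-1/m$. Hence
$$
\mathbb E\Delta_1\le\frac{\mathbb E(N_2-N_1)^2/m^2}{1-1/m}=\frac1{m-1}.
$$

*Quadratic statistics and binary counts, $q\ge3$.* Use Example 1. Put $\theta=1/m+\max_a|N_a/m-1/3|$, so that $\mathbb E\theta^2=O(1/m)$. Except on an event of probability $O(1/m)$, all $N_a\ge m/6$, and we work on such bags. With independent $X_a\sim\operatorname{Bin}(N_a,1/m)$,
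$$
S-N=\sum_aX_a(\mathbf e_{a\pm1}-\mathbf e_a),
$$
where the sign is $+$ under $f$ and $-$ under $f'$.

Replacing each $X_a$ by a $\operatorname{Poi}(1/3)$ variable changes these laws by $O(\theta)$ in total variation. The two resulting laws are reflections of each other. They are distinct, because the joint cumulant of coordinates $1,1,2$ equals $\pm1/3$. Hence $\mathbb E\,\mathrm{TV}^2\ge c$ for large $m$.

The moments of $S-N$ up to order two differ by $O(\theta)$. Under $f$, each of the nine points $i(\mathbf e_2-\mathbf e_1)+l(\mathbf e_3-\mathbf e_2)$ with $0\le i,l\le2$ has probability bounded below. No nonzero quadratic on the plane vanishes on this grid. Thus a quadratic $T$ in two coordinates of $S-N$, with coefficient vector $\mathbf t$, satisfies
$$
PT^2\ge c\|\mathbf t\|^2,\qquad|P'T-PT|\le C\theta\|\mathbf t\|.
$$
This gives $\mathbb E\Delta_2=O(1/m)$.

Every nonconstant $S(A)$ is equivalent to one count $S_a=N_a-X_a+X_{a\mp1}$. By data processing,
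$$
\Delta^{\{a\}}\le2H^2\big(\operatorname{Bin}(N_{a-1},1/m),\operatorname{Bin}(N_{a+1},1/m)\big)=O(1/m+\theta^2).
$$
Here we used the triangle inequality for $H$, the bound $H^2(\operatorname{Poi}(\mu),\operatorname{Poi}(\mu'))\le(\sqrt\mu-\sqrt{\mu'})^2$, and
$$
H^2\big(\operatorname{Bin}(N,p),\operatorname{Poi}(Np)\big)\le\mathrm{KL}\big(\operatorname{Bin}(N,p)\,\|\operatorname{Poi}(Np)\big)\le Np^2
$$
(Kontoyiannis et al., 2005). Hence $\mathbb E\Delta_{\rm bin}=O(1/m)$.

*OVR counts, $q\ge4$.* Take two types, with
$$
f(1)=(\tfrac12,\tfrac12,0,0),\qquad f(2)=(0,0,\tfrac12,\tfrac12),\qquad
f'(a)=\Big(1-\frac1m\Big)f(a)+\frac1mf(3-a).
$$
The count $S_1+S_2$ behaves as in the first example, so $\mathrm{TV}\ge1/e$ on every bag.

Fix one of the four classes, and apply Lemma 1(b) to the binary problem of this class against the rest. Except with probability $e^{-cm}$, both $N_1$ and $N_2$ are at least $m/4$, and the class count then has variance of order $m$. Its mean shift is $\pm(N_2-N_1)/(2m)$. Its other cumulant differences are $O(1)$, and the squared differences of the instance probabilities sum to $1/(4m)$. Therefore
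$$
\Gamma^2\le C\Big(\frac{(N_2-N_1)^2}{m^3}+\frac1{m^2}\Big).
$$
Averaging gives $\mathbb E\Delta_{\rm OVR}=O(m^{-2})$.

Finally, let $\eta=f$. We have $P'\ge(1-1/m)^mP\ge P/4$, so the KL divergence between the laws of $S_a$ is at most their $\chi^2$ divergence, which is at most $5\Delta^{\{a\}}$. The excess cross-entropy PVC risk of $f'$ is the expected sum of these KL divergences. It is therefore $O(m^{-2})$. □

## B.5 Proof of Theorem 3

The projection $T=T_{f,f'}$ satisfies
$$
(P'-P)T=(P+P')T^2=\Delta_3 .
$$
Take $f'=\eta$ and put $E_f=\mathbb E\Delta_3(P_f,P_\eta)$. Given the bag, $U_{f,\eta}$ has mean $\Delta_3/2$ and variance at most $\Delta_3\le2$. Hence
$$
\mathbb EU_{f,\eta}=E_f/2,\qquad\mathbb EU_{f,\eta}^2\le3E_f/2 .
$$

Each block contains at least $n/(2b)$ bags. By Chebyshev's inequality, a block average falls below $E_f/2-\sqrt{12bE_f/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}$. A union bound shows that, with probability at least $1-\delta$,
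$$
\mathrm{MoM}(f,\eta)\ge\frac{E_f}4-\frac{12b}n\qquad\text{for all }f\in\mathcal F .
$$
The statistic $\mathrm{MoM}$ is antisymmetric because $b$ is odd. Thus $\max_{f'}\mathrm{MoM}(\eta,f')\le12b/n$. By Eq. (6),
$$
\frac{E_{\hat f}}4-\frac{12b}n\le\mathrm{MoM}(\hat f,\eta)\le\frac{12b}n,
$$
so $E_{\hat f}\le96b/n$.

Theorem 1 gives the bag-level bounds. For exact counts, apply Eqs. (3) and (22) conditionally on the latent variable and sum over the classes. This gives $\mathbb E\|\hat f(x)-\eta(x)\|_2^2\le99qE_{\hat f}$. □

## B.6 Proof of Proposition 1

The cumulants up to order four take $O(mq^4)$ operations. The matrix $\mathbf M_f$ has $O(q^2)$ rows, so its inverse and determinant take $O(q^6)$ operations.

Fix a bag, and let $\beta_i>0$ be the eigenvalues of $\mathbf M_f^{-1}\mathbf M_\eta$. The conditional excess risk is
$$
r=\sum_i(\beta_i-1-\log\beta_i)\ge0,
$$
so $\eta$ minimizes the risk.

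We show that $\min\{1,\Psi^2\}\lesssim r$ for the pair $(\eta,f)$. We may assume $r\le c$. Then $|1/\beta_i-1|\le C\sqrt r$ for every $i$. For all vectors $\mathbf u,\mathbf v$, it follows that
$$
|\mathbf u^\top(\mathbf M_f-\mathbf M_\eta)\mathbf v|\le C\sqrt r\,\big(\mathbf u^\top\mathbf M_\eta\mathbf u\big)^{1/2}\big(\mathbf v^\top\mathbf M_\eta\mathbf v\big)^{1/2}. \tag{23}
$$

Let $W_A=(S(A)+g(A)-\mathbb E_\eta S(A))/s_A$, with $g$ the Gaussian vector used in Eq. (8). Its fourth moment under $\eta$ is $\lesssim1$. Every product of at most three such variables is a product of two polynomials of degree at most two. By Eq. (23), its expectations under $f$ and $\eta$ differ by $\lesssim\sqrt r$, and both are $\lesssim1$ in absolute value.

As in Appendix B.3, this gives $\Psi\lesssim\sqrt r$. Eq. (5) and Lemma 1(a) now yield
$$
\mathbb E\,\mathrm{TV}^2(P_f,P_\eta)\lesssim\mathbb E\,r=R(f)-R(\eta).\qquad\square
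$$
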